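# Stacked Exploration Networks: What Residuals Learn in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

EE-Net explores by training a second network on the prediction errors of a first. In this paper, we ask what happens when the exploration network receives an exploration network of its own, and so on to depth $M$. We answer this for linearized networks. On a fixed sequence of arms with Gaussian noise, the networks of the stack are exactly independent replicas of the exploitation error. They learn its size and nothing about its sign. On adaptively chosen arms, their disagreement still recovers the UCB confidence width, provided the depth exceeds a constant times the product of the information gain $\gamma$ and an approximate dimension $D$. This gives $\mathcal O(\gamma\sqrt T)$ regret from regression on residuals alone, with no perturbed labels and no covariance matrix. For smooth kernels on $K$ arms, $\mathrm{polylog}(T)+\mathcal O(\log K)$ networks suffice. In dimension $d$, depth $\widetilde\Theta(d^2)$ is necessary and sufficient for recovering the width.

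## 1 Introduction

A contextual bandit algorithm needs to know how wrong its reward estimate may be. UCB methods obtain this from a covariance matrix (Abbasi-Yadkori et al., 2011; Zhou et al., 2020). Ensemble methods obtain it from models trained on artificially perturbed rewards (Lu and Van Roy, 2017).

EE-Net (Ban et al., 2022) proposes a third source. Its exploration network takes the gradient of the exploitation network as input. Its label is the *potential gain*: the reward minus the prediction made before that reward was seen. Each label is therefore the error of a different, outdated predictor.

The exploration network makes prediction errors too, so the construction can be repeated. We study the resulting chain, which we call EE-Stack. Passing a suitably normalized residual down the chain turns out to be a rotation: whatever one network forgets, the next one receives. Our contributions are as follows.

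1. We determine what the exploration networks learn. For a fixed design in any dimension, they are independent copies of the exploitation error (Theorem 1).
2. We prove that a stack of depth $\widetilde{\mathcal O}(\gamma D)$ has regret $\mathcal O(\gamma\sqrt T)$ against adaptive arm sets (Theorem 2). To our knowledge, this is the first near-minimax guarantee for exploration learned from EE-Net-type labels under noisy rewards.
3. We prove that depth of order $d^2\log T$ is needed to recover confidence widths in dimension $d$, up to a factor $\log(d\log T)$ (Theorem 3).

Section 3 gives the setting, Section 4 the method, and Section 5 its guarantees. All proofs are in the appendices.

## 2 Related Work

**Exploration from residuals.** The regret analysis of Ban et al. (2022) rests on their Lemma 5.1, in which the absolute error against the *realized* reward tends to zero. This excludes, for example, fair-coin rewards, and we do not use it. Their journal version (Ban et al., 2026) states a bound of order $\sqrt{T\Psi}$, where $\Psi$ is the least total squared error on realized rewards. If finitely many arms recur with noisy rewards, then $\Psi=\Omega(T)$. Residual bootstrap methods (Wang et al., 2020; Wu et al., 2022) multiply residuals by fresh random weights. Our chain has the wiring of online boosting (Beygelzimer et al., 2015), but uses the spread of its members instead of their sum.

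**Ensembles.** Linear ensemble sampling has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ with $\widetilde{\mathcal O}(d)$ members (Janz et al., 2026; Hwang and Oh, 2026). For neural bandits with $K$ fixed arms, Sun et al. (2025) use order $K\log T$ members. Ash et al. (2022) build a bonus from regressors trained on noise. All of these inject randomness in every round. Ensembles without perturbed observations are known in data assimilation (Whitaker and Hamill, 2002), where the Kalman gain is modified instead.

**Classical tools.** Independence of recursive residuals (Brown et al., 1975) and the rotation form of recursive least squares (Gentleman and Kung, 1981) underlie Theorem 1. Its scalar, continuous-time analogue is the iterated Brownian transform of Jeulin and Yor (1990). We also use Blaschke–Potapov products (Potapov, 1955) and the factorization of lossless filters (Vaidyanathan, 1993). What we add is the link to EE-Net and the analysis under adaptive designs.

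## 3 Problem Definition

We work with linearized networks, and identify an arm with the gradient of the exploitation network at initialization. Arms lie in a set $\mathcal X\subset\mathbb R^d$ with $0<\|x\|\le1$. The dimension $d$ may be arbitrarily large, so every normalized kernel on a finite domain is covered.

In round $t\in[T]$, the learner sees a compact set $\mathbf X_t\subset\mathcal X$. This set may depend on the whole past, including the learner's initial weights. The learner plays $x_t\in\mathbf X_t$ and receives

$$r_t=h(x_t)+\eta_t,\qquad h(x)=\langle x,\theta^*\rangle .$$

The regret is $\mathbf R_T=\sum_{t=1}^T\big(\max_{x\in\mathbf X_t}h(x)-h(x_t)\big)$.

**Notation.** Let $V_t=I+\sum_{\tau\le t}x_\tau x_\tau^\top$. The *confidence width* is $w_t(x)=(x^\top V_t^{-1}x)^{1/2}$. Put

$$\omega_t=w_{t-1}(x_t),\qquad c_t=(1+\omega_t^2)^{-1/2},\qquad \gamma_t=\log(1+\omega_t^2).$$

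Let $\gamma\ge1$ be a known bound on the information gain $\log\det V_T=\sum_t\gamma_t$ over all sequences of arms. The letters $C,c$ denote positive absolute constants.

## 4 Proposed Method: EE-Stack

There are $M+1$ networks $f_j(x;\theta^j)=\langle x,\theta^j\rangle$, for $j=0,\dots,M$. Network $j$ is fitted to its own labels $y^j_\tau$:

$$\theta^j_t=\arg\min_\theta\ \sum_{\tau\le t}\big(\langle x_\tau,\theta\rangle-y^j_\tau\big)^2+\|\theta-\theta^j_0\|^2 .\tag{1}$$

**1) Exploitation net.** The network $f_0$ has labels $y^0_t=r_t$ and starts from $\theta^0_0=0$.

**2) Exploration nets.** The networks $f_1,\dots,f_M$ start from independent weights $\theta^j_0=g_j\sim\mathcal N(0,I)$. Each learns the potential gain of its predecessor:

$$y^{j+1}_t=c_t\big(y^j_t-f_j(x_t;\theta^j_{t-1})\big).\tag{2}$$

Apart from the factor $c_t\in[1/\sqrt2,1]$, the pair $(f_0,f_1)$ has the labels of EE-Net, with an exploration network that is linear in its gradient input. The next theorem motivates our decision-maker.

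**Theorem 1.** *Fix $x_1,\dots,x_t$ and let the $\eta_\tau$ be i.i.d. $\mathcal N(0,1)$. Suppose that $\theta^0_0-\theta^*\sim\mathcal N(\mu,I)$, and that this vector, the noise and the $g_j$ are independent. Then*

$$\theta^0_t-\theta^*,\quad\theta^1_t,\quad\dots,\quad\theta^M_t$$

*are independent Gaussian vectors, each with covariance $V_t^{-1}$. Their means $\mu_j$ satisfy $\sum_j\mu_j^\top V_t\mu_j\le\|\mu\|^2$.*

The hypothesis holds with $\mu=0$ under the prior $\theta^*\sim\mathcal N(0,I)$. It holds with $\mu=-\theta^*$ for fixed $\theta^*$ if $f_0$ is also initialized at random.

When $\mu=0$, each $f_j(x)$ with $j\ge1$ has exactly the law of the expected potential gain $h(x)-f_0(x)$, and is independent of it. Thus the EE-Net score $f_0+f_1$ has the error distribution of a Thompson sample. Moreover,

$$\frac{h(x)-f_0(x)}{\big(\frac1M\sum_{j=1}^Mf_j(x)^2\big)^{1/2}}$$

has exactly Student's law with $M$ degrees of freedom.

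**3) Decision-maker.** Since the information lies in the magnitudes, we define

$$\widehat w_t(x)^2=\frac1{6M}\sum_{j=3}^M\big\langle x,\ \theta^j_t-2\theta^{j-1}_t+\theta^{j-2}_t\big\rangle^2 .\tag{3}$$

The second difference removes components that vary slowly with $j$. Our analysis cannot control those under adaptive play.

> **Algorithm 1 (EE-Stack).** Input: depth $M$ and radius $\beta$. For $t=1,\dots,T$:
> 1. Play $x_t\in\arg\max_{x\in\mathbf X_t}\ f_0(x;\theta^0_{t-1})+2\beta\,\widehat w_{t-1}(x)$.
> 2. Observe $y^0_t=r_t$.
> 3. For $j=0,\dots,M$, refit $f_j$ by (1) and compute the next label by (2).

**Remark 4.1 (Only regression is needed).** Refitting multiplies the residual at $x_t$ by $c_t^2$. So (2) is the signed geometric mean of the residuals before and after the refit, and the algorithm never needs $V_t$.

**Remark 4.2 (The original labels).** The proof of Theorem 1 shows that $(y^1_\tau)_{\tau\le t}$ has identity covariance and is independent of $\theta^0_t-\theta^*$. Suppose $f_1$ is trained on EE-Net's unnormalized labels $y^1_\tau/c_\tau$. It is then still independent of the exploitation error, and its covariance lies between $V_t^{-1}$ and $2V_t^{-1}$.

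## 5 Regret Analysis

In a bandit, the arms depend on the networks, so Theorem 1 does not apply. We need the following conditions.

**Assumption 5.1.** We have $\|\theta^*\|\le1$. The noise $\eta_t$ is 1-sub-Gaussian given the initial weights, the past and $x_t$. There is a subspace $E$ of dimension $D$ such that

$$\mathrm{dist}(x,E)\le\|x\|/(CT)\qquad\text{for all }x\in\mathcal X.$$

We set $K=1$ if $\mathcal X\subset E$, and otherwise require $K=|\mathcal X|<\infty$.

The learner does not need to know $E$. The choice $E=\mathbb R^d$ is always available.

**Theorem 2.** *Under Assumption 5.1, let $\delta\in(0,1)$, $\beta=1+\sqrt{\gamma+2\log(1/\delta)}$ and*

$$M\ge C\gamma\big(D+\log(\gamma/\delta)\big)+C\log K.\tag{4}$$

*Then, with probability at least $1-5\delta$,*

$$\mathbf R_T\le4\beta\sqrt{2\gamma T}.$$

**Comparison with existing works.** Fischer's determinant inequality allows $\gamma=D\log(1+T)+1$.

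- For linear bandits, the regret is $\mathcal O(d\sqrt T\log T)$. This is the rate of Abbasi-Yadkori et al. (2011), and it is minimax up to the logarithm. It holds on noisy instances where the bound of Ban et al. (2026) is linear.
- For kernels, the regret is $\widetilde{\mathcal O}(\tilde d\sqrt T)$ in terms of the effective dimension $\tilde d$ of Sun et al. (2025). They obtain $\widetilde{\mathcal O}(\tilde d^{3/2}\sqrt T)$ with order $K\log T$ models and a fixed arm set. They also treat finite-width training, which we do not.
- For the Gaussian kernel on $K$ points of the unit ball of $\mathbb R^q$, with $q$ fixed, Taylor truncation gives $D=\mathcal O(\log^qT)$. Then $\mathrm{polylog}(T)+\mathcal O(\log K)$ networks suffice. For slowly decaying spectra, $D$ can be as large as $K$, and there is no saving in size.

Theorem 2 follows from the next lemma, which holds for every rule of choosing arms.

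**Lemma 5.1.** *Under Assumption 5.1 and (4), with probability at least $1-4\delta$,*

$$\tfrac12w_t(x)\le\widehat w_t(x)\le\tfrac32w_t(x)\qquad\text{for all }0\le t\le T\text{ and }x\in\mathcal X.$$

The proof views the stack as a lossless filter along the depth index. After differencing, the filter has effective length $\mathcal O(\gamma)$, however many rounds have passed. So each initial weight moves about $\gamma$ levels down the stack without being lost.

This suggests that an adversary controls about $\gamma D$ filter coefficients. The next theorem shows that it can use them.

**Theorem 3.** *Let $\mathcal X=\{x\in\mathbb R^d:0<\|x\|\le1\}$ with $d\ge C$, and let all rewards be zero. Let $\ell\ge d$ be an integer with $\ell^{C\ell/d}\le T$. For every $M$, with probability at least $0.9$ over the initial weights, there are arms $x_1,\dots,x_t$ with $t\le T$, and an arm $x$, such that*

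$$\frac1M\sum_{j=1}^Mf_j(x;\theta^j_t)^2\le C\Big(\frac M{d\ell}+\sqrt{\frac{\log\ell}d}\Big)\,w_t(x)^2 .$$

An adversary can force these arms by offering one per round. The left side is at least $\widehat w_t(x)^2/3$.

Let $d\to\infty$ with $T\ge d^{2C}$ and $\log\log T=o(d)$. Taking $\ell=\lfloor d\log T/(C\log(d\log T))\rfloor$ gives $\widehat w_t(x)/w_t(x)\to0$ whenever

$$M=o\Big(\frac{d^2\log T}{\log(d\log T)}\Big).$$

In the same regime, Lemma 5.1 holds with $M=\mathcal O(d^2\log T)$ for fixed $\delta$.

**Remark 5.1 (Noisy rewards).** The arms in Theorem 3 do not depend on the rewards. By (9) below, rewards obeying Assumption 5.1 change $\widehat w_t/w_t$ by $\mathcal O(\sqrt{\gamma/M})$ with probability $0.99$. So the failure persists under noise when $M\gg\gamma$.

**Remark 5.2 (The price of residuals).** Ensembles with freshly perturbed labels recover widths with $\mathcal O(d\log T)$ members, by the singular value bounds of Janz et al. (2024). Replacing fresh noise by a chain of residuals therefore costs a factor $d$, up to logarithms.

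## 6 Conclusion

A linearized exploration network trained on residuals produces one sample of the exploitation error. A stack of them produces a confidence width, and we have located the depth at which this survives adaptivity. Theorem 3 concerns widths, and we have not shown that shallower stacks must have large regret. That question and the extension to networks that learn features remain open.

## Appendix A: Proof of Theorem 1

Define $Q_0=I$ and

$$u_t=Q_{t-1}^{-\top}x_t/\omega_t,\qquad Q_t=\big(I+(c_t^{-1}-1)u_tu_t^\top\big)Q_{t-1},\qquad a_t=c_t\omega_t .$$

By induction, $\|u_t\|=1$ and $Q_t^\top Q_t=V_t$. Also $a_t^2+c_t^2=1$.

Put $s^0_t=Q_t(\theta^0_t-\theta^*)$ and $\bar y^0_t=\eta_t$. For $j\ge1$, put $s^j_t=Q_t\theta^j_t$ and $\bar y^j_t=y^j_t$. The normal equations of (1) give

$$Q_t^\top s^j_t=Q_{t-1}^\top s^j_{t-1}+x_t\bar y^j_t .$$

Therefore

$$s^j_t=\big(I-(1-c_t)u_tu_t^\top\big)\big(s^j_{t-1}+\omega_tu_t\bar y^j_t\big).$$

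The component of $s^j$ orthogonal to $u_t$ is unchanged. Together with (2), we obtain

$$\begin{pmatrix}u_t^\top s^j_t\\ \bar y^{j+1}_t\end{pmatrix}=\begin{pmatrix}c_t&a_t\\-a_t&c_t\end{pmatrix}\begin{pmatrix}u_t^\top s^j_{t-1}\\ \bar y^j_t\end{pmatrix}.\tag{5}$$

For fixed arms, the map

$$(s^0_0,\dots,s^M_0,\eta_1,\dots,\eta_t)\mapsto(s^0_t,\dots,s^M_t,y^{M+1}_1,\dots,y^{M+1}_t)$$

is a composition of fixed rotations. Its input is Gaussian with identity covariance and a mean of norm $\|\mu\|$, so its output is too. Multiplying each $s^j_t$ by $Q_t^{-1}$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We use the following self-normalized bound (Abbasi-Yadkori et al., 2011; for Hilbert spaces, Abbasi-Yadkori, 2012, Chapter 3). Let $\xi_\tau$ be vectors in a separable real Hilbert space, each determined before $\eta_\tau$ is drawn. Let $\Sigma_t=\sum_{\tau\le t}\xi_\tau\otimes\xi_\tau$ and $\lambda>0$. With probability at least $1-\delta$, for all $t$,

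$$\Big\|(\lambda I+\Sigma_t)^{-1/2}\sum_{\tau\le t}\eta_\tau\xi_\tau\Big\|^2\le\log\det(I+\Sigma_t/\lambda)+2\log(1/\delta).\tag{6}$$

*Proof of Theorem 2.* We have $\theta^0_t-\theta^*=V_t^{-1}(\sum_\tau\eta_\tau x_\tau-\theta^*)$. So (6) with $\xi_\tau=x_\tau$ and $\lambda=1$ gives $|f_0(x;\theta^0_t)-h(x)|\le\beta w_t(x)$ for all $t$ and $x$.

On this event and that of Lemma 5.1, every $x\in\mathbf X_t$ satisfies

$$h(x)\le f_0(x)+2\beta\widehat w_{t-1}(x)\le f_0(x_t)+2\beta\widehat w_{t-1}(x_t)\le h(x_t)+4\beta\omega_t .$$

Since $\omega_t\le1$, we have $\omega_t^2\le2\gamma_t$. Summing and applying Cauchy–Schwarz finishes the proof. ∎

Lemma 5.1 needs two further lemmas. Write $\|\cdot\|_{\mathbb T}$ for the $L^2$ norm on the unit circle $\mathbb T$ with normalized measure. For a power series, this is the $\ell_2$ norm of its coefficients.

Extend the stack to all $j>M$ with $g_j=0$, which does not affect $f_0,\dots,f_M$. Define

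$$S_t(\zeta)=\sum_{j\ge0}s^j_t\zeta^j,\qquad G(\zeta)=\sum_{j=1}^Mg_j\zeta^j,\qquad b_t(\zeta)=\frac{c_t-\zeta}{1-c_t\zeta},$$

$$A_t=I-(1-b_t)u_tu_t^\top,\qquad B_t=A_t\cdots A_1,\qquad\varphi_{\tau,t}=A_t\cdots A_{\tau+1}\frac{a_\tau u_\tau}{1-c_\tau\zeta}.$$

On $\mathbb T$ we have $|b_t|=1$, so $A_t$ and $B_t$ are unitary there.

**Lemma B.1.** *For every sequence of arms and rewards,*

$$S_t=B_t(G-\theta^*)+\sum_{\tau\le t}\eta_\tau\varphi_{\tau,t},\qquad B_t=Q_t-\sum_{\tau\le t}\varphi_{\tau,t}\,x_\tau^\top .\tag{7}$$

*Moreover, for $\zeta\in\mathbb T$,*

$$|1-\zeta|^2\,\|\varphi_{\tau,t}(\zeta)\|^2\le\gamma_\tau,\qquad|1-\zeta|^2\,\|B_t'(\zeta)\|\le\gamma.\tag{8}$$

*Proof.* Let $Y=\sum_j\bar y^j_t\zeta^j$. Identity (5) holds pathwise, and as formal power series it reads

$$Y=\eta_t+\zeta\big(c_tY-a_tu_t^\top S_{t-1}\big),\qquad u_t^\top S_t=c_tu_t^\top S_{t-1}+a_tY.$$

Eliminating $Y$ gives $S_t=A_tS_{t-1}+\eta_t\varphi_{t,t}$. Since $S_0=G-\theta^*$, the first identity follows. The second follows by induction from

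$$A_tQ_{t-1}-Q_t=(b_t-c_t^{-1})\,u_tx_t^\top/\omega_t=-\varphi_{t,t}\,x_t^\top .$$

Next, $1+b_\tau=(1+c_\tau)(1-\zeta)/(1-c_\tau\zeta)$ has modulus at most 2 on $\mathbb T$. Hence

$$\frac{a_\tau^2\,|1-\zeta|^2}{|1-c_\tau\zeta|^2}\le4\,\frac{1-c_\tau}{1+c_\tau}\le2\log\frac1{c_\tau}=\gamma_\tau .$$

Both $\|\varphi_{\tau,t}\|^2$ and $|b_\tau'|$ equal $a_\tau^2/|1-c_\tau\zeta|^2$. The product rule and unitarity give $\|B_t'\|\le\sum_\tau|b_\tau'|$, which proves (8). ∎

**Lemma B.2.** *Let $\epsilon\in(0,1)$, and let $Z(\zeta)=\sum_{j=1}^Nz_j\zeta^j$ with $z_j$ i.i.d. $\mathcal N(0,I_D)$. Suppose $N\ge C\epsilon^{-2}L\big(D+\log(L/\delta)\big)$. With probability at least $1-\delta$, every row-vector polynomial $F$ of degree less than $L$ satisfies*

$$\big|\,\|FZ\|_{\mathbb T}^2-N\|F\|_{\mathbb T}^2\,\big|\le\epsilon N\|F\|_{\mathbb T}^2 .$$

*Proof.* Let $\Gamma(\zeta)=\sum_{|i-j|<L}\zeta^{i-j}z_iz_j^\top$. The omitted terms of $ZZ^*$ integrate to zero against $F^*F$, so $\|FZ\|_{\mathbb T}^2=\int_{\mathbb T}F\Gamma F^*$. It suffices to show that $\sup_{\mathbb T}\|\Gamma-NI\|\le\epsilon N$.

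Fix $\zeta\in\mathbb T$ and a unit vector $p\in\mathbb C^D$. Then $p^*\Gamma p$ is a real quadratic form in a standard Gaussian vector. Its mean is $N$, its operator norm is at most $2L$, and its squared Frobenius norm is at most $2LN$. The Hanson–Wright inequality gives

$$\mathbb P\big(|p^*\Gamma p-N|>\epsilon N/4\big)\le2e^{-c\epsilon^2N/L}.$$

Take a union bound over a $1/4$-net of at most $9^{2D}$ vectors $p$ and over $\lceil2\pi L\rceil$ equally spaced points $\zeta$. Passing to all $p$ costs a factor 2. Passing to all $\zeta$ costs another factor 2, by Bernstein's inequality for trigonometric polynomials. ∎

*Proof of Lemma 5.1.* Fix a small absolute constant $\epsilon$ and put $L=\lceil\gamma/\epsilon\rceil$. The constant $C$ in Assumption 5.1 and in (4) is taken large in terms of $\epsilon$. Constants in $\mathcal O(\cdot)$ below do not depend on $\epsilon$.

Given $t$ and $x$, define the unit vector $v=Q_t^{-\top}x/w_t(x)$ and the row $F=(1-\zeta)^2v^\top B_t$. Let $\Pi$ keep the coefficients of degrees $3,\dots,M$. By (3) and (7),

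$$\sqrt{6M}\,\frac{\widehat w_t(x)}{w_t(x)}=\big\|\Pi(FG+v^\top U_t)\big\|_{\mathbb T},\qquad U_t=(1-\zeta)^2\Big(\sum_{\tau\le t}\eta_\tau\varphi_{\tau,t}-B_t\theta^*\Big).$$

Unitarity and (8) give

$$\|F\|_{\mathbb T}=\sqrt6,\qquad\sup_{\mathbb T}\|F\|\le4,\qquad\|F'\|_{\mathbb T}\le2\sqrt2+\gamma\le4\gamma .$$

Let $P$ be the orthogonal projection onto $E$. Split $G=G^{\rm mid}+G^{\rm end}+G^\perp$, where

$$G^{\rm mid}=\sum_{j=3}^{M-L}Pg_j\zeta^j,\qquad G^{\rm end}=PG-G^{\rm mid},\qquad G^\perp=(I-P)G .$$

Each of the four steps below uses one event of probability at least $1-\delta$. None of these events depends on $t$ or $x$.

*Step 1: the rewards.* Let $\xi_\tau=(1-\zeta)^2B_\tau^*\varphi_{\tau,\tau}$, viewed in the real Hilbert space $L^2(\mathbb T;\mathbb C^d)$. It is determined by $x_1,\dots,x_\tau$, and $\|\xi_\tau\|_{\mathbb T}^2\le2\gamma_\tau$ by (8). On $\mathbb T$,

$$B_t^*U_t=\sum_{\tau\le t}\eta_\tau\xi_\tau-(1-\zeta)^2\theta^* .$$

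Since $\operatorname{tr}\Sigma_t\le2\gamma$, applying (6) with $\lambda=2\gamma$ gives, for all $t\le T$,

$$\|U_t\|_{\mathbb T}\le\sqrt{4\gamma\big(1+2\log(1/\delta)\big)}+\sqrt6 .\tag{9}$$

By (4), this is at most $\epsilon\sqrt M$.

*Step 2: directions outside $E$.* Put $x_0=x$. Since $v^\top Q_t=x^\top/w_t(x)$, the second identity in (7) gives $F=\sum_{\tau=0}^t\alpha_\tau x_\tau^\top$ for scalar functions $\alpha_\tau$. Using $w_t(x)\ge\|x\|/\sqrt{1+T}$, the bound (8) and $\gamma_\tau\le1$,

$$\sum_{\tau=0}^t\|x_\tau\|\sup_{\mathbb T}|\alpha_\tau|\le4\sqrt{1+T}+2\sum_{\tau=1}^t\sqrt{\gamma_\tau}\le8T .$$

Every arm $x'$ has $\|(I-P)x'\|\le\epsilon\|x'\|/T$. Hence $\|F(I-P)\|_{\mathbb T}\le8\epsilon$.

We use the tail bound $\mathbb P(\chi_n^2>2n+3s)\le e^{-s}$. With a union bound over $\mathcal X$ and (4), it gives

$$\|x'^\top G^\perp\|_{\mathbb T}\le\sqrt{3M}\,\epsilon\|x'\|/T\qquad\text{for all }x'\in\mathcal X.$$

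This is trivial if $\mathcal X\subset E$. It follows that $\|FG^\perp\|_{\mathbb T}\le8\epsilon\sqrt{3M}$.

*Step 3: the ends of the stack.* The variable $\|G^{\rm end}\|_{\mathbb T}^2$ has law $\chi^2_{(L+2)D}$. By the same tail bound and (4),

$$\|FG^{\rm end}\|_{\mathbb T}\le4\|G^{\rm end}\|_{\mathbb T}\le\epsilon\sqrt M .$$

*Step 4: the main term.* Write $FP=\sum_{n\ge0}\zeta^{nL}F_n$ with $\deg F_n<L$. Then $\sum_nn^2L^2\|F_n\|_{\mathbb T}^2\le\|F'\|_{\mathbb T}^2$. By Cauchy–Schwarz,

$$\sum_{n\ge1}\|F_n\|_{\mathbb T}\le\frac\pi{\sqrt6}\cdot\frac{4\gamma}L\le6\epsilon .$$

With Step 2, this gives $\|F_0\|_{\mathbb T}=\sqrt6+\mathcal O(\epsilon)$.

Apply Lemma B.2 to $\zeta^{-2}G^{\rm mid}$, with $N=M-L-2\ge(1-\epsilon)M$. The blocks with $n\ge1$ contribute at most $6\epsilon\sqrt{2M}$ in total. The product $F_0G^{\rm mid}$ has only degrees $3,\dots,M-1$, so $\Pi$ leaves it unchanged. Its norm is $(\sqrt6+\mathcal O(\epsilon))\sqrt M$.

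The four steps give $\widehat w_t(x)/w_t(x)=1+\mathcal O(\epsilon)$. A small enough $\epsilon$ proves the lemma. ∎

## Appendix C: Proof of Theorem 3

With zero rewards, (7) reads $S_t=B_tG$. For a unit vector $v$, the arm $x=Q_t^\top v/\|Q_t^\top v\|$ satisfies $f_j(x)=w_t(x)\,v^\top s^j_t$. So we must make the coefficients of degrees $1,\dots,M$ of $v^\top B_tG$ small.

Let $k=\lfloor d/2\rfloor$, and let $W$ be the span of the first $k+1$ coordinate vectors. Call the other $m=d-k-1\ge d/3$ coordinate vectors *spares*. We use the following lemma, proved afterwards. An inner function is a bounded analytic function on the unit disc with modulus one on $\mathbb T$.

**Lemma C.1.** *Under the hypotheses of Theorem 3, there is a real rational inner function $b$ with $b(0)=1/2$, depending only on $d$ and $\ell$, with the following property. Let $H(z)$ be any real row polynomial supported on $W$, of degree at most $\ell$, with $\|H(z)\|=1$ on $\mathbb T$. Then some sequence of $t\le T$ arms and some unit vector $v$ satisfy*

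$$\sup_{\zeta\in\mathbb T}\|v^\top B_t(\zeta)-H(b(\zeta))\|\le10/d .$$

*Proof of Theorem 3.* Put $\nu=\sqrt{(\log\ell)/d}$. Let $G_{[k]}$ consist of the first $k$ rows of $G$, and let $G_{k+1}$ be the next row.

Consider real row polynomials $F$ with $k$ entries and degree at most $\ell$. Require that the coefficients of degrees $1,\dots,M$ of $F(b(\zeta))G_{[k]}(\zeta)$ vanish. This defines a subspace of codimension at most $M$ in $\mathbb R^{k(\ell+1)}$. Draw $F$ as a standard Gaussian vector in this subspace, divided by $\sqrt{k(\ell+1)}$.

By Chebyshev's inequality, with probability at least $3/4$,

$$\|F\|_{\mathbb T}^2\ge1-\frac M{k\ell}-\frac3{\sqrt{k\ell}} .$$

For fixed $z\in\mathbb T$, the variable $\|F(z)\|$ has mean at most 1. It is a $k^{-1/2}$-Lipschitz function of the Gaussian vector. Gaussian concentration at $\ell^3$ equally spaced points, followed by Bernstein's inequality, gives $\sup_{\mathbb T}\|F\|\le1+\mathcal O(\nu)$ with probability at least $3/4$.

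Condition the draw on both events and rescale. We obtain $F$ in the subspace, independent of $G_{k+1}$, with

$$\sup_{\mathbb T}\|F\|\le1,\qquad1-\|F\|_{\mathbb T}^2\le\frac M{k\ell}+\mathcal O(\nu).$$

By the Fejér–Riesz theorem, there is a real polynomial $q$ of degree at most $\ell$ with $|q|^2=1-\|F\|^2$ on $\mathbb T$. Apply Lemma C.1 to $H=(F,q)$. In degrees $1,\dots,M$, the series $H(b)G$ equals $q(b)G_{k+1}$.

The function $b$ maps the uniform measure on $\mathbb T$ to the Poisson measure at $1/2$, whose density is at most 3. So, given $q$, each coefficient of $q(b)G_{k+1}$ is centered with variance at most $3\|q\|_{\mathbb T}^2$.

By Markov's inequality, the following both hold with probability at least $0.9$:

- these $M$ coefficients have squared sum at most $60M\|q\|_{\mathbb T}^2$;
- $\|G\|_{\mathbb T}^2\le20dM$.

On this event,

$$\frac1M\sum_{j=1}^M(v^\top s^j_t)^2\le120\|q\|_{\mathbb T}^2+2\Big(\frac{10}d\Big)^2\cdot20d=\mathcal O\Big(\frac M{d\ell}+\nu\Big).\qquad∎$$

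*Proof of Lemma C.1.*

*Step 1: factorization.* Suppose $H$ has degree $p\ge1$. Since $\|H\|=1$ on $\mathbb T$, its top coefficient is orthogonal to its constant coefficient. Let $u\in W$ be the unit vector along the top coefficient. Then $H(z)\big(I-(1-z^{-1})uu^\top\big)$ is a polynomial of degree less than $p$, with unit norm on $\mathbb T$. By induction,

$$H(z)=v^\top\prod_i\big(I-(1-z)u^{(i)}u^{(i)\top}\big),\tag{10}$$

with at most $\ell$ factors and unit vectors $v,u^{(i)}\in W$.

*Step 2: moves.* Fix an integer $n$, chosen in Step 4. A *move* $(u,\kappa)$ consists of $n$ rounds. In each we play

$$\sqrt{\kappa^{2/n}-1}\;Q^\top u,$$

where $Q$ is the current matrix $Q_{t-1}$. These rounds have $u_t=u$ and $c_t=\kappa^{-1/n}$. Hence the move multiplies $Q$ on the left by $I+(\kappa-1)uu^\top$. It multiplies $B$ on the left by $I-(1-b^{[\kappa]})uu^\top$, where

$$b^{[\kappa]}(\zeta)=\Big(\frac{\kappa^{-1/n}-\zeta}{1-\kappa^{-1/n}\zeta}\Big)^n .$$

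Take $b=b^{[2]}$. The moves $(u^{(i)},2)$ would realize (10) exactly. However, they could make $\|Q\|$ as large as $2^\ell$, and arms of norm at most one would then need exponentially many rounds. We avoid this by diverting the growth into the spares.

*Step 3: diverting the growth.* Put $\alpha=1/(d\ell)$. For a unit vector $u\in W$ and a spare $e$, define

$$u'=u\cos4\alpha+e\sin4\alpha,\qquad e'=e\cos\alpha-u\sin\alpha,$$

$$\kappa=1+\frac{1+\cos^24\alpha}{\sin\alpha\,(\cos4\alpha\sin3\alpha-\sin\alpha)} .$$

Since $\kappa\alpha^2\to1$ as $\alpha\to0$, we have $2\le\kappa\le2\alpha^{-2}\le2\ell^4$.

A *gadget* is the move $(u',2)$ followed by the move $(e',\kappa)$. It multiplies $Q$ by

$$J=\big(I+(\kappa-1)e'e'^\top\big)\big(I+u'u'^\top\big).$$

The matrix $J$ is the identity on $\{u,e\}^\perp$, and $\|J\|\le2\kappa$. By the choice of $\kappa$,

$$u^\top Ju=1+\cos^24\alpha-(\kappa-1)\sin\alpha\,(\cos4\alpha\sin3\alpha-\sin\alpha)=0.\tag{11}$$

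On $\mathbb T$, the gadget multiplies $B$ by a unitary matrix within $8\alpha+2\alpha$, in operator norm, of

$$\big(I-(1-b^{[\kappa]})ee^\top\big)\big(I-(1-b)uu^\top\big).$$

This last matrix is block diagonal for $W\oplus W^\perp$, and acts on $W$ as $I-(1-b)uu^\top$.

Run one gadget for each factor of (10), from right to left, cycling through the spares. Errors add in products of unitary matrices, so the total error is at most $10\ell\alpha=10/d$.

*Step 4: counting rounds.* Consider a pass of at most $m$ consecutive gadgets, which use distinct spares. Follow a unit vector $\xi$ through their matrices $J$. By (11), a gadget replaces the component $\xi_W$ by

$$(I-uu^\top)\xi_W+(u^\top Je)(e^\top\xi)\,u .$$

Here $|e^\top\xi|\le1$, because $e$ has not yet been used in this pass. So $\|\xi_W\|\le1+2\kappa m\le3\kappa d$ after each gadget.

Each spare coordinate is changed by at most one gadget, to a value of modulus at most $2\kappa(3\kappa d+1)\le8\kappa^2d$. The pass therefore has operator norm at most $11\kappa^2d^{3/2}\le\ell^{10}$.

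There are at most $4\ell/d$ passes, and $\|Q_t\|^2=\|V_t\|$ is nondecreasing in $t$. Hence $\|Q_t\|\le\bar Q:=\ell^{40\ell/d}$ throughout, whatever $n$ and $H$ are.

Take $n=\lceil4\bar Q^2\log\kappa\rceil$, which depends only on $d$ and $\ell$. Then $\kappa^{2/n}-1\le\bar Q^{-2}$, so every arm played has norm at most one. The number of rounds is at most $2\ell n\le\ell^{82\ell/d}\le T$. ∎
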